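# A short proof of convergence for the least squares estimate of the second fundamental form

Claude

*Autonomous unpublished manuscript*

[Kim et al., 2013] showed that a local quadratic fit to a random point cloud recovers the second fundamental form of the underlying manifold, and gave an error bound with exponentially small failure probability. This note gives a self-contained proof of their theorem under the same assumptions. The probabilistic part consists of one application of Markov's inequality. It requires no population Gram matrix, no union bound, and no separate estimate of the number of neighbors.

**A toy example.** Consider fitting a quadratic form in two variables to its values at three points $(\xi_i,\zeta_i)$. The design matrix has rows $(\xi_i^2,\xi_i\zeta_i,\zeta_i^2)$ and determinant

$$\prod_{i<j}(\xi_i\zeta_j-\xi_j\zeta_i).$$

Almost every triple therefore determines the form. A larger random sample splits into independent triples, and each of them adds a positive amount to a lower bound on the smallest eigenvalue of the normal equations. We only have to add up these amounts, which is a problem about scalars.

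## 1 Setting, statement & proof outline

Let $M\subset\mathbb R^{\tilde d}$ be an embedded $d$-dimensional submanifold. We draw $n$ independent samples from a distribution $P$ on $M$ and fix a point $p$ in its support.[^1] As in [Kim et al., 2013], the orthonormal coordinates $y^1,\dots,y^{\tilde d}$ are centered at $p$ and *adapted*: their first $d$ axes span $T_pM$.

Let $\mathbf x$ be a $C^2$ chart of $M$ centered at $p$ whose coordinate vectors at $p$ are these $d$ axes. Examples are the tangent projection $(y^1,\dots,y^d)$ and Riemannian normal coordinates. We write $f(\mathbf x)$ for any one of $y^{d+1},\dots,y^{\tilde d}$. Then $f(0)=0$ and $\nabla f(0)=0$, and the Hessian $H_f(0)$ is the corresponding component of the second fundamental form $II_p$.

We make the two assumptions of [Kim et al., 2013], which we need only on a coordinate ball $\mathcal B(0,r_0)$.

- *Lipschitz Hessian.* $H_f$ is $\gamma$-Lipschitz in the operator norm.
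- *Strong density* [Audibert and Tsybakov, 2007]. In the chart, $P$ has a density that lies between $\mu_{\min}>0$ and $\mu_{\max}<\infty$ on a set $S$ and vanishes elsewhere. For some $c_0>0$ and all $r\le r_0$, we have $\operatorname{vol}(S\cap\mathcal B(0,r))\ge c_0\operatorname{vol}\mathcal B(0,r)$.

For $0<\epsilon\le r_0$, the fit uses the samples $\mathbf x_1,\dots,\mathbf x_l$ that fall in a *window* $W_\epsilon$, listed in the order in which they were drawn. The window may be any fixed measurable set with $\mathcal B(0,\epsilon/4)\subset W_\epsilon\subset\mathcal B(0,\epsilon)$.[^2] By the strong density assumption,

$$P_\epsilon:=P(W_\epsilon)\ge a\epsilon^d,\qquad a:=c_0\,\mu_{\min}\operatorname{vol}\mathcal B(0,1/4). \tag{1}$$

Put $D=d(d+1)/2$, and let $X(\mathbf x)=[x^rx^s]_{r\le s}$ be the row vector of the $D$ quadratic monomials. Let $\mathbf X$ be the $l\times D$ matrix with rows $X(\mathbf x_i)$, and let $\mathbf f=[f(\mathbf x_1),\dots,f(\mathbf x_l)]^\top$. The true coefficients $A$ and their estimate $B$ are defined by[^3]

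$$X(\mathbf x)A=\tfrac12\mathbf x^\top H_f(0)\mathbf x,\qquad B\in\arg\min_Q\|\mathbf XQ-\mathbf f\|^2 .$$

The Hessians of the fitted forms $X(\mathbf x)B$ are the components of the estimate $\widehat{II}_p$.

**Theorem 1** (cf. [Kim et al., 2013, Eq. 9])**.** *Let $C_2=a/(4D)$. There is a constant $\mu_0>0$, depending only on $d$, $a$ and $\mu_{\max}$, with the following property. For every $n\ge1$ and $0<\epsilon\le r_0$, with probability larger than $1-D^2\exp(-C_2n\epsilon^d)$, the minimizer $B$ is unique and*

$$\|A-B\|^2\le\frac{\gamma^2\epsilon^2}{36\mu_0}\cdot\frac{l}{l+n\epsilon^d} \tag{2}$$

*for all components $f$ simultaneously.*

Dropping $l$ from the denominator gives the bound $C_1l\gamma^2/(n\epsilon^{d-2}\mu_0)$ of Kim et al., with $C_1=1/36$. We may instead bound the last fraction by $1$. The Frobenius error of each Hessian is at most $2\|A-B\|$, so on the same event

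$$\|\widehat{II}_p-II_p\|^2\le\frac{(\tilde d-d)\,\gamma^2\epsilon^2}{9\mu_0}.$$

Hence $\widehat{II}_p\to II_p$ in probability whenever $\epsilon\to0$ and $n\epsilon^d\to\infty$. If also $n\epsilon^d/\log n\to\infty$, the Borel–Cantelli lemma gives almost sure convergence.

*Proof of Theorem 1.* For a finite list of points in $\mathbb R^d$, define

$$\lambda(\mathbf u_1,\dots,\mathbf u_m)=\min_{\|w\|=1}\sum_{i=1}^m\big(X(\mathbf u_i)w\big)^2, \tag{3}$$

and put $\Lambda=\lambda(\mathbf x_1/\epsilon,\dots,\mathbf x_l/\epsilon)$. By homogeneity, $\|\mathbf Xw\|^2\ge\epsilon^4\Lambda\|w\|^2$ for all $w$. Since $\mathbf X(B-A)$ is the orthogonal projection of $\mathbf f-\mathbf XA$ onto the range of $\mathbf X$,

$$\epsilon^4\Lambda\,\|A-B\|^2\le\|\mathbf X(B-A)\|^2\le\|\mathbf XA-\mathbf f\|^2. \tag{4}$$

Sec. 2 shows that

$$\|\mathbf XA-\mathbf f\|^2\le l\gamma^2\epsilon^6/36. \tag{5}$$

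Sec. 3 shows that, with the stated probability,

$$\Lambda>\mu_0\,(l+n\epsilon^d). \tag{6}$$

The event in Eq. 6 does not involve $f$. On it, $\mathbf X$ is injective, so $B$ is unique, and Eqs. 4–6 give Eq. 2. □

## 2 Bound on $\|\mathbf XA-\mathbf f\|^2$ (5)

This step is the usual Taylor estimate, as in [Belward et al., 2008, Kim et al., 2013].

**Lemma 1.** *Eq. 5 holds for every sample.*

*Proof.* For $\|\mathbf x\|\le\epsilon$,

$$|f(\mathbf x)-X(\mathbf x)A|=\left|\int_0^1(1-s)\,\mathbf x^\top\big(H_f(s\mathbf x)-H_f(0)\big)\mathbf x\,ds\right|\le\gamma\epsilon^3\int_0^1s(1-s)\,ds=\frac{\gamma\epsilon^3}{6}.$$

Square this and sum over the $l$ points. □

## 3 Bound on $\Lambda$ (6)

We cut the sample into blocks of $D$ points. Blocking a smallest eigenvalue is a known device from the study of inverse moments in time series [Findley and Wei, 2002, Chan and Ing, 2011], where it is combined with an anti-concentration condition that is uniform over all directions. Here we combine it with the folklore fact that almost every choice of $D$ points gives a nonsingular interpolation problem.

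**Lemma 2.** *There is $\mu_0=\mu_0(d,a,\mu_{\max})>0$ such that, for all $n\ge1$ and $0<\epsilon\le r_0$, Eq. 6 fails with probability less than $D^2\exp(-C_2n\epsilon^d)$.*

*Proof.* *One block.* The determinant of the matrix with rows $X(\mathbf u_1),\dots,X(\mathbf u_D)$ is a nonzero polynomial, because the $D!$ terms of its expansion are distinct monomials. Thus $\lambda(\mathbf u_1,\dots,\mathbf u_D)>0$ almost everywhere. By dominated convergence, we can fix $t=t(d,a,\mu_{\max})>0$ so large that

$$\left(\frac{\mu_{\max}}{a}\right)^{D}\int_{\mathcal B(0,1)^D}e^{-t\lambda(\mathbf u_1,\dots,\mathbf u_D)}\,d\mathbf u_1\cdots d\mathbf u_D\le e^{-2}. \tag{7}$$

*Many blocks.* Condition on which of the $n$ samples fall in $W_\epsilon$. The points $\mathbf x_i/\epsilon$ are then independent and lie in $\mathcal B(0,1)$. By Eq. 1, their density is at most $\mu_{\max}\epsilon^d/P_\epsilon\le\mu_{\max}/a$.

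Split them into $\lfloor l/D\rfloor$ consecutive blocks of size $D$ and discard the remainder. The minimum of a sum is at least the sum of the minima, so by Eq. 3, $\Lambda$ is at least the sum of the values of $\lambda$ on the blocks. Independence and Eq. 7 give

$$\mathbb E\big[e^{-t\Lambda}\mid l\big]\le e^{-2\lfloor l/D\rfloor}\le D^2e^{-2l/D},$$

where the last step uses $l/D-\lfloor l/D\rfloor\le1-1/D\le\log D$.

*Averaging over $l$.* The count $l$ is binomial with parameters $n$ and $P_\epsilon$. Using Eq. 1 and $1-e^{-1/D}>1/(2D)$, we obtain

$$\mathbb E\,e^{\,l/D-t\Lambda}\le D^2\,\mathbb E\,e^{-l/D}=D^2\big(1-(1-e^{-1/D})P_\epsilon\big)^n<D^2e^{-2C_2n\epsilon^d}.$$

Markov's inequality now yields

$$\Pr\big(t\Lambda\le l/D+C_2n\epsilon^d\big)<D^2e^{-C_2n\epsilon^d}.$$

Take $\mu_0=\min\{1/D,\,C_2\}/t$. □

This completes the proof of Theorem 1.

**Relation to earlier proofs.** The eigenvalue $\lambda_{\overline B}$ of [Kim et al., 2013] is $\Lambda/(n\epsilon^d)$, so Lemma 2 contains the eigenvalue theorem that they adapt from [Audibert and Tsybakov, 2007]. Their argument has three parts:

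1. a lower bound on the population Gram matrix, obtained by minimizing over all directions and all compact sets of a given volume;
2. Bernstein's inequality for each entry of the empirical matrix, followed by a union bound and an eigenvalue perturbation estimate;
3. Hoeffding's inequality to bound $l/(n\epsilon^d)$.

Eq. 7 replaces the first part by a single integral over a fixed domain, which makes uniformity in $P$ and $\epsilon$ automatic. The second part is unnecessary because we never compare the Gram matrix with its mean. The third is unnecessary because the lower bound on $\Lambda$ grows with $l$, just as the residual bound does. In both proofs, $\mu_0$ is not explicit.

The matrix Chernoff inequality [Tropp, 2012] could replace the second part, but it rests on Lieb's concavity theorem and still needs the population bound. Small-ball arguments [Koltchinskii and Mendelson, 2015] need anti-concentration in every direction; see [Storn, 2026, Appendix A] for polynomial designs. Related convergence results for other estimators are given by [Aamari and Levrard, 2019], who also fit the tangent space and assume a density bounded below on a closed manifold, and by [Tapiro-Moshe et al., 2026], who treat moving least squares under an interior cone condition.

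## 4 The shape operator & approximate coordinates

In our charts, the metric at $p$ is the identity. The shape operator along the normal axis of $f$ therefore has matrix $H_f(0)$, and Theorem 1 already proves the convergence of its estimate.

Kim et al. also consider the case where $\mathbf x$ is the normal chart, but the fit uses PCA-based coordinate values with errors of second order. To cover it, let $\widetilde{\mathbf X}$ be built from any points $\tilde{\mathbf x}_i$, possibly depending on the whole sample, such that

$$\|\tilde{\mathbf x}_i-\mathbf x_i\|\le\kappa\epsilon^2 .$$

For instance, if $\|II\|\le\eta$, then unit-speed geodesics have ambient acceleration at most $\eta$, so the tangent projections satisfy this condition with $\kappa=\eta/2$.

**Corollary 1.** *If $\kappa\epsilon\le\min\{1,\sqrt{\mu_0}/6\}$, then Theorem 1 holds for the minimizer of $\|\widetilde{\mathbf X}Q-\mathbf f\|^2$, with $\gamma$ replaced by $2\gamma+36\kappa\|A\|$.*

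*Proof.* Each row of the design matrix changes by at most

$$\|\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top-\mathbf x_i\mathbf x_i^\top\|_F\le(\|\tilde{\mathbf x}_i\|+\|\mathbf x_i\|)\,\|\tilde{\mathbf x}_i-\mathbf x_i\|\le3\kappa\epsilon^3 .$$

On the event in Eq. 6, it follows that $\|\widetilde{\mathbf X}-\mathbf X\|_2\le3\kappa\epsilon^3\sqrt l\le\frac12\epsilon^2\sqrt\Lambda$. Together with Eq. 5, this gives

$$\|\widetilde{\mathbf X}w\|\ge\tfrac12\epsilon^2\sqrt\Lambda\,\|w\|\quad\text{for all }w,\qquad\|\widetilde{\mathbf X}A-\mathbf f\|\le\big(\gamma/6+3\kappa\|A\|\big)\epsilon^3\sqrt l .$$

The projection argument of Eq. 4, applied to $\widetilde{\mathbf X}$, proves the claim. □

[^1]: If $p$ is itself a data point, condition on it and use the other $n-1$ samples. The point $p$ adds only a zero row to the fit. For $n\ge2$, this costs at most a factor of two in $C_2$ and $\mu_0$.

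[^2]: This includes the coordinate ball of radius $\epsilon$. It also includes small balls of $\mathbb R^{\tilde d}$ intersected with $M$, since the ratio of the ambient and coordinate distances to $p$ tends to $1$. In the projection chart, the ambient ball of radius $\epsilon$ is a window. In any chart, the ambient ball of radius $\epsilon/2$ is a window, and this rescaling changes only the constants.

[^3]: Thus $A_{rr}=\frac12[H_f(0)]_{rr}$ and $A_{rs}=[H_f(0)]_{rs}$ for $r<s$. Kim et al. halve the off-diagonal entries as well, which can only decrease $\|A-B\|$. Their weight matrix $\mathbf K$ selects the rows that we keep in $\mathbf X$.

## References

[Aamari and Levrard, 2019] Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *The Annals of Statistics*, 47(1):177–204.

[Audibert and Tsybakov, 2007] Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35(2):608–633.

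[Belward et al., 2008] Belward, J. A., Turner, I. W., and Oqielat, M. N. (2008). Numerical investigations of linear least squares methods for derivative estimation. *ANZIAM Journal*, 50:C844–C857.

[Chan and Ing, 2011] Chan, N. H. and Ing, C.-K. (2011). Uniform moment bounds of Fisher's information with applications to time series. *The Annals of Statistics*, 39(3):1526–1550.

[Findley and Wei, 2002] Findley, D. F. and Wei, C.-Z. (2002). AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models. *Journal of Multivariate Analysis*, 83(2):415–450.

[Kim et al., 2013] Kim, K. I., Tompkin, J., and Theobalt, C. (2013). On the convergence of the estimate of the second fundamental form. Supplement to: Curvature-aware regularization on Riemannian submanifolds. In *Proc. ICCV*, pages 881–888.

[Koltchinskii and Mendelson, 2015] Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015(23):12991–13008.

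[Storn, 2026] Storn, J. (2026). Randomized projection operators onto piecewise polynomial spaces. arXiv:2602.04490.

[Tapiro-Moshe et al., 2026] Tapiro-Moshe, S., Aizenbud, Y., and Sober, B. (2026). Moving least squares without quasi-uniformity: A stochastic approach. arXiv:2601.13782.

[Tropp, 2012] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434.
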